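\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}

\title{The Minimum Delay of Heterogeneous Live Streaming:\\ A Formula and Its Square-Root Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In chunk-based live streaming, $N$ peers with different upload bandwidths relay a stream of indivisible chunks. We give a closed formula $\Lambda$ for the smallest worst-case delay with which they can do so. The setting is Mathieu's mono-source model: full mesh, upload constraints only, a fixed number of connections per peer, uninterrupted transmissions and centralized scheduling. The source feeds each chunk to at most half of the peers. For \emph{every} bandwidth distribution that can sustain the stream, even with no spare bandwidth, the optimal delay is $\Lambda\pm O(1+\sqrt\Lambda)$ chunk periods.

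The square root is optimal. With one connection per peer and no spare bandwidth, there are systems whose bandwidths differ by at most $1\%$ and whose delay exceeds both $\Lambda$ and the single-chunk delay by $\Omega(\sqrt\Lambda)$. On such systems it is NP-hard to compute the delay within a small constant times $\sqrt\Lambda$.

The formula also gives a sharp threshold. For one connection per peer, a fixed source and bounded mean bandwidth, no distribution is asymptotically slower than the homogeneous one if and only if the spare fraction of the bandwidth is at least $(1-o(1))/\log_2N$.
\end{abstract}

\section{Introduction}

A peer-to-peer live streaming system cuts the stream into chunks and lets the viewers forward them to one another. A chunk must be fully received before it is forwarded, so some delay is unavoidable. For $N$ identical peers, the optimum is about $\log_2N$ transmission times~\cite{liu07}.

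Mathieu~\cite{mathieu} asked what happens when the bandwidths differ, and found two opposite effects. Fast peers speed up the diffusion of a single chunk. But a stream may need the bandwidth of slow peers, and each of their transmissions takes a long time. He bounded the stream delay in particular cases, and its value for a general system remained unknown.

Two scenarios show how the effects interact. In both, the source emits one copy of one chunk per second, half of the peers upload $2-\delta$ chunks per second, and the others upload $\delta$. The homogeneous system with the same total bandwidth has delay $\sim\log_2N$.

\paragraph*{Mild skew} For $\delta=1/2$, our results give an optimal delay $\sim\frac23\log_2N$. This is also the time needed for a single chunk.

\paragraph*{Strong skew} For $\delta=1/\log_2N$, a single chunk needs only $\sim\frac12\log_2N$ seconds, and one slow transmission takes $\log_2N$ seconds. The optimal stream delay is $\sim\frac32\log_2N$. The two costs add up, because the slow peers must themselves be reached before they can help.

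\subsection{Contribution}

We show that this is the whole mechanism, to first order. Let $u_1\ge\dots\ge u_N$ be the bandwidths and $U_k=u_1+\dots+u_k$. Let $s$ be the stream rate, and let the source emit $n_0\le N/2$ copies of each chunk. On average, peers $k,\dots,N$ must supply at least $r_k=N-n_0-U_{k-1}/s$ copies per chunk. If every peer uploads over $c$ connections, with $c$ fixed, put
\begin{equation}\label{eq:Lambda}
\Lambda=\max_{k:\;r_k>0}\Bigg\{\frac{c}{u_k}+\frac{c}{\ln(1+c)}\sum_{n_0\le j<r_k}\frac1{U_j}\Bigg\}.
\end{equation}

Theorem~\ref{thm:main} states that the optimal stream delay is $\Lambda\pm O(1/s+\sqrt{\Lambda/s})$ whenever the total bandwidth can sustain the stream. No overprovisioning and no regularity of the distribution are assumed. The formula is thus asymptotically exact whenever $s\Lambda\to\infty$.

Theorem~\ref{thm:hard} states that the error term cannot be improved for $c=1$, neither for this formula nor, unless $\mathrm{P}=\mathrm{NP}$, for any other that is computable in polynomial time. The cause is a second curse of heterogeneity, which involves no slow peer. Without spare bandwidth, peers cannot afford to wait for one another. Their transmissions then drift through every relative position, including very bad ones.

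Two corollaries follow from the formula. Corollary~\ref{cor:threshold} finds the worst delay among all distributions with a given mean, and hence the amount of spare bandwidth at which heterogeneity stops being a curse. Corollary~\ref{cor:single} shows that the factor $c/\ln(1+c)$, conjectured in~\cite{mathieu} as an upper bound on the price of mono-source diffusion of one chunk, is the true factor for every distribution, up to an additive error.

Sections~\ref{sec:model} and~\ref{sec:related} give the model and earlier work. Section~\ref{sec:single} develops the tools for one chunk, Section~\ref{sec:stream} proves the formula, and Section~\ref{sec:hard} proves that its error term is optimal.

\section{Model}\label{sec:model}

\subsection{Chunks and capacities}

We use the $(1/c)$ model of~\cite{mathieu}, where $c\ge1$ is a fixed integer. There are $N$ peers, with upload bandwidths $u_1\ge\dots\ge u_N\ge0$ in chunks per second and mean $\bar u=U_N/N>0$. Peer $i$ has $c$ connections. Each connection carries one transmission at a time, and a transmission occupies it without interruption for a time
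\[p_i=c/u_i,\]
the \emph{period} of the peer. A peer can start sending a chunk, to any other peer, as soon as it holds all of it. Downloads are unconstrained.

Chunk $j=0,1,\dots$ is released at time $j/s$. The source then hands it to $n_0$ peers chosen by the scheduler, and does nothing more. We assume throughout that $1\le n_0\le N/2$. Each chunk therefore needs
\[R=N-n_0\ge N/2\]
\emph{useful} transmissions, meaning first deliveries from one peer to another.

\subsection{Single chunk and stream delays}

Let $D_c$ be the least time in which one chunk, alone in the system, can reach all peers. Let $\tilde D_c$ be the infimum of the times $T$ for which some schedule delivers every chunk to every peer within $T$ of its release. Schedules are centralized. Clearly $D_c\le\tilde D_c$.

A finite stream delay requires $U_N\ge Rs$, and we call such systems \emph{feasible}. For a feasible system, let $K$ be the least index with $U_K\ge Rs$. The maximum in~\eqref{eq:Lambda} then ranges over $k\le K$.

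In Mathieu's $(\infty/1)$ model, the holders of a chunk may pool their bandwidth. The optimal time to reach $x\le N$ peers in that model is $D_m(x)=\sum_{n_0\le j<x}1/U_j$ \cite[Theorem~1]{mathieu}. We use this sum for real $x$, and write
\[\beta=c+1,\qquad \Phi(x)=\frac{c}{\ln\beta}D_m(x),\qquad\text{so that}\qquad \Lambda=\max_{k\le K}\{p_k+\Phi(r_k)\}.\]

In Sections~\ref{sec:single} and~\ref{sec:stream}, implied constants depend only on $c$. The lemmas and proofs of those sections concern a feasible system, with the time unit chosen so that $s=1$. When a single chunk is under discussion, time is measured from its release.

\section{Related work}\label{sec:related}

For identical peers, Liu's snowball scheme~\cite{liu07} attains the single-chunk delay on a whole stream; see also Luo~\cite{luo}. Bianchi et al.~\cite{bianchi} treat bounded neighborhoods, and Bonald et al.~\cite{bonald} treat epidemic schemes. Liu also analyzes particular heterogeneous distributions. Heterogeneous protocols are studied in~\cite{dasilva,mathieuperino,bojja}. The feasibility condition comes from models in which the stream is infinitely divisible~\cite{kumar,liu08}.

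The closest work is~\cite{mathieu}. For $c=1$, it shows that every feasible system has delay at most $2(N-1)/\min_{u_i>0}u_i$, and that slow peers can force a delay $\Omega(N)$. It also proves the bound $2E/s$ when the peers can be split into $E$ sufficiently fast and overprovisioned groups. We reuse its slow-peer argument and its idea of serving successive chunks by rotating groups. We know of no earlier result that determines the stream delay of all feasible systems, even to first order.

For a single chunk and $c=1$, Khuller and Kim~\cite{khuller} prove NP-hardness and give an approximation scheme. Finite files are treated in~\cite{mundinger,goetzmann}. These works minimize one completion time, whereas a stream gives every chunk its own deadline.

Our hardness proof uses the PCP theorem in the form given by Feige~\cite{feige}. Encoding a hard problem in the alignment of periods is a known device in real-time scheduling~\cite{eisenbrand}. Our intermediate problem, which quantifies over all shifts, is of covering-radius type~\cite{haviv}. Its gadget is in the spirit of the propagators of Erd\H{o}s, Rubin and Taylor~\cite{ert}.

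\section{Single chunk diffusion}\label{sec:single}

\subsection{Levels and blocks}

Put $a(j)=cj/U_j$ for $1\le j\le N$, and $a(j)=a(N)$ for $j>N$. This sequence is nondecreasing, and feasibility gives $a(j)\le2c$. Extend $\Phi$ to all $x>0$ by $\Phi(x)=\frac1{\ln\beta}\sum_{n_0\le j<x}a(j)/j$. Then
\begin{equation}\label{eq:slow}
0\le\Phi(y)-\Phi(x)=O(1+\log(y/x))\qquad(0<x\le y).
\end{equation}
In particular $\Phi(N)\le\Lambda+O(1)$, since $r_1=R\ge N/2$.

Define the \emph{levels} $x_h=n_0\beta^h$, and put $a_h=a(x_h)$ and $S_h=a_0+\dots+a_{h-1}$. The sum of $1/j$ over $x_h\le j<x_{h+1}$ lies between $\ln\beta$ and $\ln\beta+1/x_h$, and $a_h\le a(j)\le a_{h+1}$ on that range. Summing over levels gives
\begin{equation}\label{eq:levels}
S_h\le\Phi(x_h)\le S_h+O(1).
\end{equation}

In the lemmas below, $B\ge2$ is any number with $\Phi(N)\le B^2$. It is the scale of the error that we allow.

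\begin{lemma}\label{lem:blocks}
Any interval of indices $h$ with $x_h\le N$ can be cut into blocks of consecutive indices such that:
\begin{enumerate}
\item within a block, the largest $a_h$ is at most $1+1/B$ times the smallest;
\item within a block, the sum of the $a_h$ is $O(B)$;
\item the sum, over all blocks, of the largest $a_h$ of the block is $O(B)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Cut wherever $\lfloor\log_{1+1/B}a_h\rfloor$ or $\lfloor S_h/B\rfloor$ changes. The first two properties follow. Blocks that end at a cut of the first kind have their largest terms in distinct ranges of a geometric scale of ratio $1+1/B$. These terms are at most $2c$, so their sum is $O(B)$. There are $O(B)$ other blocks, because $S_h\le B^2$.
\end{proof}

\subsection{Lower bound}

\begin{lemma}\label{lem:lower}
In any schedule, the number $n(t)$ of holders of a chunk at time $t\ge0$ satisfies $\Phi(n(t))\le t+O(B)$.
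\end{lemma}

\begin{proof}
Let $x_h\le N$, and consider an interval $(t,t+a_h]$ with $t\ge0$. The first $x_h$ peers complete at most $a_hU_{x_h}+cx_h=2cx_h$ transmissions in it. Every other peer has period at least $a_h$. It therefore completes at most $c$ transmissions of the chunk in the interval, and none unless it held the chunk at time $t$. Hence $n(t+a_h)\le\beta n(t)+2cx_h$, that is,
\[n(t+a_h)+2x_h\le\beta\,(n(t)+2x_h).\]
Let $t_h>0$ be the first time at which $n(t)>x_h$. For $0\le t<t_h$, iteration gives $n(t+ba_h)\le3\beta^bx_h\le x_{h+b+2}$. It follows that $t_{h+b}\ge t_h+(b-2)a_h$ for every integer $b\ge0$.

The lemma is trivial if $n(t)=n_0$. Otherwise let $H$ be the largest index with $x_H<n(t)$. Apply the last inequality to each block of $[0,H)$. By Lemma~\ref{lem:blocks},
\[t\ge t_H\ge\frac{S_H}{1+1/B}-O(B)\ge S_H-O(B).\]
Conclude by \eqref{eq:slow} and \eqref{eq:levels}.
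\end{proof}

\subsection{Diffusion without synchronization}

When there is no spare bandwidth, a peer cannot keep pausing to wait for a chunk. We therefore give each peer with $u_i>0$ a rigid clock with an arbitrary phase $\phi_i$. Each of its connections is cut into the \emph{slots} $[\phi_i+\ell p_i,\phi_i+(\ell+1)p_i]$, $\ell\in\Z$.

An \emph{allotment} for a chunk is a finite set of slots. The chunk has $n_0$ \emph{tokens} at its release, and each allotted slot produces one more token when it ends. A token stands for a copy whose receiver is not yet chosen. The allotment is \emph{paid} if we can spend distinct tokens on the owners of its slots, so that each owner gets a token produced no later than the start of its first slot. Paying a peer several times does no harm.

\begin{lemma}\label{lem:tokens}
Suppose that the chunks have pairwise disjoint paid allotments of $R$ slots each, all ending within $T$ of the release of their chunk. Then $\tilde D_c\le T$.
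\end{lemma}

\begin{proof}
A chunk has exactly $N$ tokens. Match each sender with the earliest token spent on it, and extend this to a bijection between peers and tokens. Direct each copy to the peer matched with its token. By induction on time, every sender holds the chunk when it needs it.
\end{proof}

If every new holder had to wait for its next slot, a constant fraction of the time would be lost. The next lemma avoids this loss by choosing the receivers backwards in time.

A \emph{lane} consists of a peer, of times $\tau_0<\tau_1<\cdots$ called \emph{ticks}, and, for each $\ell\ge1$, of $c$ slots of that peer lying in $[\tau_{\ell-1},\tau_\ell]$. These slots form \emph{round} $\ell$ of the lane. Different lanes have their own ticks and use different slots, but they may belong to the same peer.

\begin{lemma}[tournament]\label{lem:tournament}
Let $P_b$ be a set of $x\beta^b$ lanes. For $\ell=b,\dots,1$, let $P_{\ell-1}$ consist of the $x\beta^{\ell-1}$ lanes of $P_\ell$ whose tick $\ell$ is earliest, with ties broken arbitrarily. Suppose that $x$ tokens are available by tick $0$ of every lane of $P_0$. Then, using $x(\beta^b-1)$ slots from rounds $1,\dots,b$, every lane can be paid by its own tick $b$.
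\end{lemma}

\begin{proof}
Pay $P_0$ with the given tokens. Suppose that each lane of $P_{\ell-1}$ has been paid by its tick $\ell-1$, and allot round $\ell$ of these lanes. This produces $cx\beta^{\ell-1}=|P_\ell\setminus P_{\ell-1}|$ tokens. By the choice of $P_{\ell-1}$, all of them are produced by tick $\ell$ of every lane of $P_\ell\setminus P_{\ell-1}$. Spend them on those lanes.
\end{proof}

\section{Stream of chunks diffusion}\label{sec:stream}

\begin{theorem}\label{thm:main}
For every $c\ge1$ there is a constant $C$ such that every $(1/c)$ system with $1\le n_0\le N/2$ and $U_N\ge(N-n_0)s$ satisfies
\[|\tilde D_c-\Lambda|\le C\Big(\frac1s+\sqrt{\frac{\Lambda}{s}}\,\Big).\]
\end{theorem}

In the proof we take $B=2+\sqrt{\max(\Lambda,\Phi(N))}$, which is $O(1+\sqrt\Lambda)$.

\subsection{Lower bound}

Consider a schedule with delay $T$, and fix $k\le K$. The first $J$ chunks need $JR$ useful transmissions by time $J+T$. Peers $1,\dots,k-1$ complete at most $(J+T)U_{k-1}$ of them. Taking $J$ large, we find a chunk for which peers of index at least $k$ make at least $r_k/2>0$ useful transmissions.

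All of these begin by time $t=T-p_k$, so $t\ge0$. At time $t$, at most $n(t)$ useful transmissions of this chunk have ended, and at most $cn(t)$ are in progress. Thus $n(t)\ge r_k/(2\beta)$. Lemma~\ref{lem:lower} and \eqref{eq:slow} give $\Phi(r_k)\le T-p_k+O(B)$. Hence $\tilde D_c\ge\Lambda-O(B)$.

\subsection{Seeding the chunks}

The schedule has two parts. The first spreads each chunk at nearly optimal speed, but stops early and uses few slots. The second can use all the remaining bandwidth.

A \emph{seed} with parameters $(G,T_1,y)$ gives the chunks pairwise disjoint paid allotments with the following properties. The allotment of chunk $j$ has exactly $G$ slots, all in $[j,j+T_1]$, where
\begin{equation}\label{eq:light}
G\,(T_1+1)\le R/20.
\end{equation}
It leaves $y\ge1$ unspent tokens, designated as \emph{relay} tokens. Any other unspent tokens form the \emph{reserve} of the chunk.

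\begin{lemma}\label{lem:seed}
For any phases, there is a seed with $T_1\le\Phi(N)+O(B)$ and $\log(N/y)=O(\log B)$ that has the following property. For every integer $1\le m\le N$, either $\Phi(m)\ge\Phi(N)-O(B)$, or the reserve of each chunk contains $m$ tokens produced by time $\Phi(m)+O(B)$.
\end{lemma}

\begin{proof}
Let $E=\lceil C_0B^2\rceil$, for a constant $C_0\ge10$ fixed below. Let $\lambda=O(\log B)$ be the least integer with $\beta^{\lambda-1}\ge6BE^2$.

\emph{Groups.} Split the slots into $E$ groups. Group $g$ gets all slots of the peers $i\ge2$ with $i\equiv g\pmod E$. It also gets the slots of peer $1$ whose index $\ell$ is congruent to $g$. This share of peer $1$ can emulate a peer of period $Ep_1$. Chunk $j$ uses group $j\bmod E$.

\emph{Lanes.} Fix a time $t$ and a length $q>0$. Call a lane \emph{good} if $\tau_0\ge t$ and $\tau_\ell\le t+(\ell+1)q$ for all $\ell$. A peer of period $p\le q$ provides at least $q/(3p)$ good lanes. Indeed, if $q<3p$, its own clock gives one. Otherwise take $\tau_\ell=t+\ell q$: each interval between ticks contains at least $q/p-2\ge q/(3p)$ whole periods.

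We claim that every group provides $x$ good lanes whenever $x,w$ are positive integers with
\begin{equation}\label{eq:lanes}
6BE^2x\le w\le N\qquad\text{and}\qquad q\ge \frac{a(w)}{1-1/B}.
\end{equation}
Put $v_i=q/p_i$ if $p_i\le q$, and $v_i=0$ otherwise. This sequence is nonincreasing. Among the first $w$ peers, those with $p_i>q$ have total bandwidth at most $wc/q\le(1-1/B)U_w$. Therefore
\[V:=\sum_iv_i\ge\frac{qU_w}{cB}\ge\frac wB\ge6E^2x.\]
If $v_1\ge V/(2E)$, then $v_1/E\ge3x$, and the share of peer $1$ provides $x$ good lanes. Otherwise $\sum_{i>E}v_i\ge V/2$. Each group contains one of the peers $2,\dots,E+1$ and every $E$-th peer after it. The sum of its $v_i$ is thus at least $\frac1E\sum_{i>E}v_i\ge V/(2E)\ge3x$. This proves the claim.

\emph{Stages.} Let $H$ be the largest nonnegative integer with $x_{H+\lambda}\le N$, or $H=0$ if there is none. In both cases $x_H>N\beta^{-\lambda-1}$. Cut the indices $\lambda,\dots,H+\lambda-1$ into blocks by Lemma~\ref{lem:blocks}. We run one stage per block, in order, each starting when the previous one ends.

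The stage of block $[h+\lambda,h+b+\lambda)$ starts at some time $t$ with $x_h$ tokens. Put $w=x_{h+b+\lambda-1}$ and $q=a(w)/(1-1/B)$. By~\eqref{eq:lanes}, the group provides $x_{h+b}$ good lanes. Pay them all by Lemma~\ref{lem:tournament}, then allot one slot from each of rounds $b+1$ and $b+2$ of every lane. We end the stage at time $t+(b+3)q$. It has used fewer than $3x_{h+b}$ slots and leaves $2x_{h+b}$ tokens. Half of these go to the reserve and half to the next stage.

The $y=x_H$ tokens passed on by the last stage are the relay tokens. If $H=0$, the allotment is empty, $T_1=0$, and the source's tokens are the relay tokens.

\emph{Accounting.} We have $(1+1/B)/(1-1/B)\le1+4/B$. By Lemma~\ref{lem:blocks}, the stage that reaches level $x_h$ therefore ends by time
\begin{equation}\label{eq:stage}
(1+4/B)S_{h+\lambda}+O(B)\le S_{h+\lambda}+O(B),
\end{equation}
where we used $S_{h+\lambda}\le\Phi(N)\le B^2$. Thus $T_1\le\Phi(N)+O(B)$, with an implied constant that does not depend on $C_0$. Choose $C_0$ so that $T_1+1\le E$. Chunks that use the same group then do not overlap in time.

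If $H\ge1$, then $G\le6x_H\le6N\beta^{-\lambda}$. So $GE\le N/(2BE)\le N/40$, which gives~\eqref{eq:light}.

Finally, let $m\le N$. Suppose that $H\ge1$ and $m\le x_H$, and take the least $h\ge1$ with $x_h\ge m$. By \eqref{eq:stage} and the second property of blocks, the first stage that reaches a level at least $x_h$ ends by time $S_{h+\lambda}+O(B)$. This is at most $\Phi(m)+O(B)$, by \eqref{eq:slow} and \eqref{eq:levels}, and that stage puts at least $m$ tokens in the reserve. In the remaining cases, $\Phi(m)\ge\Phi(x_H)\ge\Phi(N)-O(\lambda)$.
\end{proof}

\subsection{Using all the bandwidth}

\begin{lemma}\label{lem:complete}
For any seed with parameters $(G,T_1,y)$, there is a time $T_2=T_1+O(1+\log(N/y))$ with the following property. Let $T_0\ge T_2$. Suppose that for every $k\le K$, either $T_0-p_k\ge T_2$, or the reserve of each chunk contains $K-k+1$ tokens produced by time $T_0-p_k$. Then $\tilde D_c\le T_0+O(1)$.
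\end{lemma}

\begin{proof}
We add slots of the peers $1,\dots,K$ in two steps. The first step multiplies the relay tokens until there are enough to pay for all the missing slots, one by one. The second step hands out those slots. Note that by~\eqref{eq:light}, a time interval of length $\tau$ meets at most
\begin{equation}\label{eq:seedload}
(\tau+T_1+1)G\le\tau G+R/20
\end{equation}
slots of the seed, over all chunks.

\emph{Step 1.} Suppose first that $R\ge2$. Put $z_1=\lceil R/2\rceil\le2R/3$ and $z_{h+1}=\lceil z_h/8\rceil$. Let $H\ge1$ be least with $z_{H+1}\le y$, so that $H=O(1+\log(N/y))$. For $2\le h\le H$ we have $z_h\ge2$, and hence $z_{h-1}>8(z_h-1)\ge4z_h$. Therefore
\[Z:=z_1+\dots+z_H\le\tfrac43z_1\le\tfrac89R.\]

Let $W$ be a large integer constant. For $h=H,\dots,1$, chunk $j$ makes a \emph{request} in the window of length $W$ that starts at time $j+T_1+(H-h)W$. It asks for $z_h$ free slots inside the window, owned by at most $z_{h+1}$ peers. We serve the requests of all chunks in order of starting time.

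A window contains at least $WU_K-2cK\ge WR-2cN$ whole slots of the peers $1,\dots,K$. For each $h$, at most $W$ requests served earlier overlap it, so earlier requests have taken at most $WZ$ of these slots. By~\eqref{eq:seedload}, the number still free is at least
\[WR\big(1-\tfrac89-\tfrac1{20}\big)-\tfrac R{20}-2cN,\]
which is at least $8N$ if $W$ is large enough. The $z_{h+1}$ peers with the most free slots then have at least $8z_{h+1}\ge z_h$ of them. So every request can be served.

Request $H$ is paid with the relay tokens, and request $h<H$ with the tokens produced by request $h+1$. At time $T_2=T_1+HW$, each chunk has $z_1$ unspent tokens besides its reserve. It still needs $Q=R-G-Z$ slots, and $R/20\le Q\le z_1$.

If $R=1$, then $G=0$. We skip Step~1 and put $Z=0$, $Q=z_1=1$ and $T_2=T_1$, with a relay token as the unspent token.

\emph{Step 2.} In any half-open interval of length $\tau$, at least $\tau R-cN$ slots of the peers $1,\dots,K$ end. The seed uses at most $\tau G+R/20$ of them, and Step~1 at most $(\tau+W+1)Z$. Since $Q\ge N/40$, at least $(\tau-C_1)Q$ of them are free, for a constant $C_1$.

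We give chunk $j$ exactly $Q$ free slots that end in $(j+T_0,\,j+T_0+C_1+1]$. To see that this is possible, take the union of finitely many of these intervals. A component that contains $m$ of them has length at least $m+C_1$, so at least $mQ$ free slots end in it. Each chunk has finitely many candidate slots, so Hall's theorem for infinite families of finite sets~\cite{hall} gives the assignment.

It remains to pay. The new slots of peer $k$ start more than $T_0-p_k$ after the release. At most $Q\le z_1$ peers own such slots. Those with $T_0-p_k\ge T_2$ are paid with the $z_1$ tokens left by Step~1. Any other peer $k$ is paid with the $(K-k+1)$-th earliest token of the reserve. Lemma~\ref{lem:tokens} concludes.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Take the seed of Lemma~\ref{lem:seed}, so that $T_2\le\Phi(N)+O(B)$. Put $T_0=\Lambda+C_2B$ for a large constant $C_2$. Then $T_0\ge T_2$.

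Fix $k\le K$ and let $m=K-k+1$. We have $(m-1)u_K\le U_{K-1}-U_{k-1}<r_k$ and $1/u_K\le\Lambda$. Hence $m\le(1+\Lambda)\max(r_k,1)$. By \eqref{eq:slow}, $\Phi(m)\le\Phi(r_k)+O(B)$, and so
\[T_0-p_k\ge\Phi(r_k)+C_2B\ge\Phi(m)+(C_2-O(1))B.\]
For $C_2$ large enough, the two alternatives of Lemma~\ref{lem:seed} imply the two alternatives of Lemma~\ref{lem:complete}. Thus $\tilde D_c\le\Lambda+O(B)$.
\end{proof}

\subsection{When heterogeneity is a blessing, and when it is a curse}

Fix $N$, $n_0$, $s$ and a mean bandwidth $\bar u>Rs/N$. Define
\[\sigma=\frac{U_N-Rs}{N-1},\qquad\Delta=\frac c{\bar u}\log_\beta\frac N{n_0},\qquad\Gamma=\max\Big\{\Delta,\frac c\sigma\Big\}.\]
Here $\sigma$ is essentially the spare bandwidth per peer. The homogeneous system has $\Lambda=\Delta+O(1/s)$.

\begin{corollary}\label{cor:threshold}
If $n_0\le N/2$, the supremum of $\tilde D_c$ over all bandwidth distributions with mean $\bar u$ is $\Gamma\pm O(1/s+\sqrt{\Gamma/s})$.
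\end{corollary}

In particular, let $N\to\infty$ with $c,n_0,s$ fixed and $\bar u$ bounded. The worst distribution has delay $1+o(1)$ times that of the homogeneous one if and only if
\[\frac\sigma{\bar u}\ge\frac{1-o(1)}{\log_{c+1}N}.\]

\begin{proof}
By Theorem~\ref{thm:main}, it suffices to show that the supremum of $\Lambda$ is $\Gamma+O(1)$. The homogeneous system gives $\Delta+O(1)$. If $\sigma\ge1/2$, then $c/\sigma=O(1)$. Otherwise take $u_1=R-\eta$ and $u_i=\sigma+\eta/(N-1)$ for $i\ge2$. Then $r_2=\eta>0$, so $\Lambda\ge p_2$, which tends to $c/\sigma$ as $\eta\to0$.

For the upper bound, put $f=\max(K-2,0)/(N-1)$ and $f_0=R/U_N$. We have $(N-K+1)u_K\ge U_N-R$. This gives $p_K\le(1-f)c/\sigma$ when $K\ge2$, while $p_K\le c$ when $K=1$.

Next, $a(j)\le cK/R$ for $j\le K$, and $U_j\ge R$ for $j>K$. Since $K\le fN+2$, this gives $\Phi(N)\le(f/f_0)\Delta+O(1)$. The bound $a(j)\le c/\bar u$ gives $\Phi(N)\le\Delta+O(1)$. Therefore
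\[\Lambda\le p_K+\Phi(N)\le(1-f)\frac c\sigma+\min\Big(\frac f{f_0},1\Big)\Delta+O(1).\]
Apart from the error term, the right side is piecewise affine in $f$. Its values at $f=0$, $f_0$ and $1$ are $c/\sigma$, at most $\Delta+c/\bar u$, and $\Delta$. All are at most $\Gamma+O(1)$.
\end{proof}

\begin{corollary}\label{cor:single}
Every system with $n_0\le N/2$ satisfies
\[D_c=\frac{c}{\ln(1+c)}\,D_m(N)\pm O\Big(\frac1{\bar u}+\sqrt{\frac{D_m(N)}{\bar u}}\,\Big).\]
\end{corollary}

\begin{proof}
Choose the rate $s=U_N/(2R)\in[\bar u/2,\bar u]$, and rescale so that $s=1$. Lemma~\ref{lem:lower}, with $B=2+\sqrt{\Phi(N)}$, gives the lower bound. Since $Nu_K\ge U_N-R=R$, we have $p_K\le2c$ and $\Lambda\le\Phi(N)+2c$. The upper bound follows from $D_c\le\tilde D_c$ and Theorem~\ref{thm:main}.
\end{proof}

\paragraph*{Remark} Conjectures~1 and~2 of~\cite{mathieu} propose the upper bound with the smaller additive term $cn_0/U_{n_0}$. We do not settle them in that exact form.

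\section{When a slight heterogeneity is a curse}\label{sec:hard}

\begin{theorem}\label{thm:hard}
For every $\delta>0$ there is $\eta>0$ with the following property. Consider the $(1/1)$ systems with $n_0=1$, $U_N=(N-1)s$ and $u_1\le(1+\delta)u_N$, whose bandwidths are rational and listed in binary.
\begin{enumerate}
\item There are arbitrarily large such systems with
\[\tilde D_1\ge\max(\Lambda,D_1)+\eta\sqrt{\log N}/s.\]
\item It is NP-hard to compute $\tilde D_1$ for such systems within an additive error $\eta\sqrt{\log N}/s$.
\end{enumerate}
\end{theorem}

These systems have $s\Lambda=\Theta(\log N)$, so both statements match the error term of Theorem~\ref{thm:main}. In this section, implied constants may depend on $\delta$.

The idea is to use about $\sqrt{\log N}$ classes of peers, of increasing sizes and slowly decreasing speeds. When a chunk outgrows a class, it needs peers of the next class that are about to start a slot. Within each class, tiny differences of bandwidth make the clocks run through all the assignments of a Boolean formula. If the formula is satisfiable, then at some moment every class is late, whatever the scheduler does. If it is far from satisfiable, the scheduler can ensure that some peers are always nearly on time.

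\subsection{Linear forms that avoid arcs}

Consider 3CNF formulas in which each clause has three distinct variables and each variable occurs in exactly five clauses. Feige~\cite{feige} shows that, for some constant $\rho_0>0$, it is NP-hard to distinguish the satisfiable ones from those in which every assignment falsifies at least a fraction $\rho_0$ of the clauses. We call the latter \emph{far}.

Fix an integer $M\ge47^3$, and put $\gamma=1/M$ and $\epsilon=1/M-1/M^3$. Arcs are taken in $\R/\Z$.

\begin{lemma}\label{lem:forms}
There is a constant $\rho>0$ with the following property. From a formula as above, one can compute in polynomial time a list of linear forms $w_1,\dots,w_n$ in at most $n$ real coordinates. Each form has nonnegative integer coefficients with sum at most $47$. Moreover:
\begin{enumerate}
\item[(a)] If the formula is satisfiable, then for all open arcs $I_1,\dots,I_n$ of length $\gamma$, some point $z$ has $w_i(z)\notin I_i$ for every $i$.
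\item[(b)] If the formula is far, then there are closed arcs $I_1,\dots,I_n$ of length $\epsilon$ such that every point $z$ has $w_i(z)\in I_i$ for at least $\rho n$ indices $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Use one coordinate $z_v$ for each variable $v$, with modulus $k_v=2$. Use one coordinate $z_\ell$ for each literal $\ell$, with a prime modulus $k_\ell\in[11,47]$. There are eleven such primes, and a literal shares a clause with at most ten others. So we can greedily make the three moduli in each clause distinct. The list consists of:
\begin{itemize}
\item $M$ copies of $k_ez_e$, for each coordinate $e$;
\item $k_\ell-1$ copies of $z_v+z_\ell$, for each literal $\ell$ of each variable $v$;
\item the form $z_\ell+z_{\ell'}+z_{\ell''}$, for each clause $\ell\vee\ell'\vee\ell''$.
\end{itemize}

(a) The circle cannot be covered by $M$ open arcs of length $1/M$. So there are reals $o_e$ such that every point with $z_e=o_e+\xi_e/k_e$, $\xi_e\in\Z/k_e\Z$, avoids the arcs of the first kind. Consider any other form. Its moduli are coprime and have product at most $M$. By the Chinese remainder theorem, distinct tuples of its $\xi_e$ give values at distance at least $\gamma$. Its arc therefore excludes at most one tuple.

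Take a satisfying assignment. For each variable $v$, let $\ell$ be its true literal. At most five values of $\xi_\ell$ occur in tuples excluded by clauses. At most $(k_\ell-1)/2$ values of $\xi_\ell$ are excluded in combination with both values of $\xi_v$. Since $5+(k_\ell-1)/2<k_\ell$, we can choose $\xi_\ell$ outside both sets, and then a compatible $\xi_v$. At most $k_{\bar\ell}-1$ values of $\xi_{\bar\ell}$ are incompatible with this $\xi_v$, so we can choose $\xi_{\bar\ell}$ too. Every clause has a true literal, so its excluded tuple is avoided.

(b) For each $e$, lay the $M$ arcs of the first kind end to end, leaving uncovered only the open arc of length $M^{-2}$ centered at $0$. For a literal $\ell$ of $v$, let $b\in\{0,1\}$ be the value of $v$ that makes $\ell$ false. Center the arcs of $z_v+z_\ell$ at the points $b/2+\xi/k_\ell$, $1\le\xi<k_\ell$. Center the arc of each clause at $0$.

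Say that form $i$ is \emph{hit} if $w_i(z)\in I_i$. Given $z$, round each $z_e$ to a nearest point $\xi_e/k_e$, and read the $\xi_v$ as a truth assignment. Consider a falsified clause, and suppose that no form of the first kind is hit for any of its six coordinates. Their rounding errors are then at most $1/(4M^2)<\epsilon/6$. If one of its literals has $\xi_\ell\ne0$, a form $z_v+z_\ell$ is hit. Otherwise the form of the clause is hit.

Each falsified clause thus accounts for a hit form, and each form is counted at most five times. Since $n$ is at most a constant times the number of clauses, (b) follows.
\end{proof}

\subsection{The system}

Let $B$ be an integer, larger than a suitable constant, with $2^{B^2}\ge n$. For $0\le m\le B$, put
\[L_m=B^2+mB,\qquad q_m=(1+\gamma/B)^m,\]
and let $N=2^{L_B}=2^{2B^2}$. For the least admissible $B$, the number $N$ is polynomial in $n$.

The peers form classes $0,\dots,B$, and classes $0,\dots,m$ together contain $2^{L_m}$ peers. Divide each class $m\ge1$ into \emph{teams} of $n$ peers, the last of which may be incomplete. Give each team a copy of the forms of Lemma~\ref{lem:forms}, on fresh coordinates, one form per peer. Peers of class $0$ get the zero form. From now on, $w_i$ is the form of peer $i$.

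Number all the coordinates $e=1,\dots,d$. Put $J=(MB+1)^B$, so that every $J/q_m$ is an integer, and let $\alpha_e=1/(JN^e)$. A peer $i$ of class $m$ has bandwidth
\[u_i=1/q_m-w_i(\alpha),\qquad\text{so that}\qquad q_m\le p_i\le q_m+O(1/N).\]
Finally, let $n_0=1$ and $s=U_N/(N-1)$.

These numbers have polynomial length. Since $q_B\le e^\gamma$, a large enough $M$ makes all bandwidths lie within a factor $1+\delta$. We have $1/2\le s\le2$, so we keep the present time unit at the cost of constant factors.

For $0\le\theta\le\gamma$ and $1\le m\le B+1$, define
\[\mu_m(\theta)=B^2+(B+\theta)\sum_{1\le g<m}q_g,\qquad\Sigma(\theta)=\mu_{B+1}(\theta)\le3B^2.\]
Thus $\Sigma(\theta)$ is the time taken by $2B^2$ doublings, if a fraction $\theta$ of a period is lost on entering each class $m\ge1$. Put $\kappa=(\gamma-\epsilon)/5$.

\subsection{Satisfiable formulas force a long delay}

\begin{lemma}\label{lem:sat}
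If the formula is satisfiable, then $\tilde D_1\ge\Sigma(\gamma-2\kappa)-O(\log B)$.
\end{lemma}

\begin{proof}
Write $\theta=\gamma-2\kappa$ and $\mu_m=\mu_m(\theta)$. Consider a schedule with delay $T$. We may assume that $T\le4B^2$, and we delete all transmissions that are not useful.

\emph{The clocks become rigid.} By time $t$, at least $(N-1)s(t-T)=U_N(t-T)$ transmissions have ended. If $\iota_i(t)$ is the idle time of peer $i$ up to time $t$, then $\sum_iu_i\iota_i(t)\le U_NT$. So each $\iota_i(t)$ increases to a finite limit $\phi_i$. When peer $i$ starts a transmission at time $t$, the number $u_i(t-\iota_i(t))$ is an integer. At late starting times $t$, the number $u_i(t-\phi_i)$ is therefore arbitrarily close to an integer.

\emph{A bad moment occurs.} For a peer $i$ of class $m\ge1$, take the open arc
\[I_i=\mu_m/q_m-u_i\phi_i+(-\kappa,\theta+\kappa),\]
which has length $\gamma$. Lemma~\ref{lem:forms}(a), applied to each team, gives a point $z\in[0,1)^d$ that avoids all these arcs. Let
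\[t^*=J\Big(\sum_{e=1}^d\lfloor Nz_e\rfloor N^{e-1}+\nu N^d\Big)\]
for a large integer $\nu$. Every $t^*/q_m$ is an integer, and $t^*\alpha_e$ is within $1/N$ of $z_e$ modulo $1$. Consider a time
\begin{equation}\label{eq:forbidden}
t=t^*+\mu_m+(\ell+\xi)q_m,\qquad \ell\in\{0,\dots,B-1\},\quad0\le\xi\le\theta.
\end{equation}
For a peer $i$ of class $m$,
\[u_i(t-\phi_i)\equiv\mu_m/q_m-u_i\phi_i+\xi-w_i(z)+O(B^2/N)\pmod1.\]
This is at distance at least $\kappa/2$ from the integers. Hence, for $\nu$ large, no peer of class $m\ge1$ starts a transmission at a time of the form~\eqref{eq:forbidden}.

\emph{A long chain.} Consider the first chunk released at or after $t^*$. It is released by time $t^*+2$. Define the \emph{parent} of one of its transmissions to be the sender's previous transmission of this chunk or, if there is none, the transmission that brought the chunk to the sender. This arranges the $N-1$ transmissions in a rooted tree. Each node has at most two children, and a child starts no earlier than its parent ends. Each peer owns at most $T$ nodes.

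Let $\lambda=\lceil\log_2(16B^3)\rceil<B$ and $L=2B^2-\lambda$. Fewer than $2^L$ nodes have fewer than $L-1$ proper ancestors. For each $m<B$, classes $0,\dots,m$ own at most $T2^{L_m}$ nodes. So at most $T2^L$ nodes lie at distance less than $L-L_m$ below one of those, counting distance $0$.

Together these conditions rule out at most $(1+BT)2^L\le N/2$ nodes. Any remaining node is the end of a descending path $\chi_1,\dots,\chi_L$ in which the sender of $\chi_h$ has class at least $m$ whenever $h>L_{m-1}$.

\emph{The chain is slow.} We show by induction that $\chi_{L_{m-1}}$ ends no earlier than $t^*+\mu_m$, for $1\le m\le B$. For $m=1$, this holds because every period is at least $1$. Assume it for some $m<B$, and consider the next $B$ transmissions of the path. Each lasts at least $q_m$.

If none is sent by class $m$, they last at least $Bq_{m+1}=(B+\gamma)q_m$ in total. Otherwise, suppose that the $(\ell+1)$-th is sent by class $m$. It starts no earlier than $t^*+\mu_m+\ell q_m$. By~\eqref{eq:forbidden}, it then starts after $t^*+\mu_m+(\ell+\theta)q_m$. In both cases, the last of the $B$ transmissions ends no earlier than $t^*+\mu_{m+1}$.

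The final $B-\lambda$ transmissions last at least $q_B$ each. Thus $T+2\ge\mu_B+(B-\lambda)q_B=\Sigma(\theta)-O(\log B)$.
\end{proof}

\subsection{Far formulas allow a short delay}

\begin{lemma}\label{lem:far}
If the formula is far, then $\tilde D_1\le\Sigma(\epsilon+2\kappa)+O(\log B)$.
\end{lemma}

\begin{proof}
Write $\mu_m=\mu_m(\epsilon+2\kappa)$. We choose phases, build a seed, and apply Lemma~\ref{lem:complete}.

\emph{Phases.} Let $A=\lceil1/\kappa\rceil$. In each class $m\ge1$, give the complete teams the types $0,\dots,A-1$ in rotation. Each type covers at least a fraction $1/(4A)$ of the class. Take the arcs $I_i$ of Lemma~\ref{lem:forms}(b). For a peer $i$ in a team of type $a$, choose $\psi_i$ such that $I_i-\psi_i=[a/A,\,a/A+\epsilon]$ modulo $1$. Let its slots start at the times $t$ with $u_it+\psi_i\in\Z$. All other phases are arbitrary.

At time $t$, the wait until the next slot of this peer is $p_i$ times the fractional part of
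\[w_i(t\alpha)-\psi_i-t/q_m.\]
For some type $a$, the fractional part of $a/A-t/q_m$ is less than $\kappa$. Apply Lemma~\ref{lem:forms}(b) to each team of that type. It shows that, at every time, at least a fraction $\rho/(4A)$ of class $m$ waits at most $(\epsilon+\kappa)p_i$. Call these peers \emph{ready}.

\emph{Choosing peers.} Let $\lambda=\lceil\log_2(C_3B^2)\rceil$ for a large constant $C_3$, and put $h_m=L_m-\lambda$. Each chunk in turn chooses exactly a fraction $2^{-\lambda}$ of every class. It avoids the peers chosen by the previous $10B^2$ chunks. In class $m\ge1$, it chooses only peers that are ready at time $\mu_m$ after its release. This is possible when $C_3$ is large. The chunk has then chosen $2^{h_m}$ peers in classes $0,\dots,m$.

Regard each chosen peer as a lane whose ticks are the boundaries of its slots, and measure time from the release. In class $0$, tick $0$ is the first boundary at or after time $0$. In class $m\ge1$, tick $h_{m-1}$ is the first boundary at or after $\mu_m$.

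For a lane of class $0$, tick $h_0$ occurs by time $\mu_1$. For a lane of class $m\ge1$, tick $h_m$ occurs by time
\[\mu_m+(B+\epsilon+\kappa)p_i\le\mu_{m+1}.\]
Lanes of classes below $m$ have periods at most $q_m$. By induction on $m$, they all reach tick $h_{m-1}$ by time $\mu_m$. Lanes of class $m$ reach it no earlier than $\mu_m$, and have periods at least $q_m$. So for every $\ell\ge h_{m-1}$, tick $\ell$ of any lane of a lower class is no later than tick $\ell$ of any lane of class $m$.

\emph{The seed.} Run Lemma~\ref{lem:tournament} on all $2^{h_B}$ lanes, with $x=1$, breaking ties in favor of lower classes. By the last observation and downward induction, $P_{h_m}$ consists exactly of the lanes of classes $0,\dots,m$. In particular, the lane in $P_0$ has class $0$, and the source's token pays it in time.

After the tournament, allot one more round of every lane. This leaves $y=N2^{-\lambda}$ relay tokens by time $T_1=\mu_{B+1}+2\le4B^2$, and uses $G<2N2^{-\lambda}$ slots. Since $s\le2$, chunks that choose the same peer do not overlap in time. For $C_3$ large, \eqref{eq:light} holds after rescaling to $s=1$.

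We therefore have a seed. Lemma~\ref{lem:complete}, with $T_0=T_2+\max_ip_i$, needs no reserve. It gives $\tilde D_1\le T_1+O(\log B)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
The bounds of Lemmas~\ref{lem:sat} and~\ref{lem:far} differ by at least $\kappa B-O(\log B)$, and $B=\sqrt{(\log_2N)/2}$. For $\eta$ small enough, an approximation of $\tilde D_1$ within $\eta\sqrt{\log N}/s$ therefore distinguishes satisfiable formulas from far ones. This proves the second statement.

For the first statement, fix a satisfiable formula and let $B$ grow. Doubling the number of holders $2B^2$ times, fastest peers first, gives $D_1\le\Sigma(0)+O(1)$. Also $a_h\le q_m+O(1/N)$ for $h\le L_m$, so \eqref{eq:levels} gives
\[\Lambda\le\max_ip_i+\Phi(N)\le\Sigma(0)+O(1).\]
On the other hand, Lemma~\ref{lem:sat} gives $\tilde D_1\ge\Sigma(0)+\kappa B-O(\log B)$.
\end{proof}

\section{Conclusion}

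In the mono-source models, the optimal delay of a feasible system with $n_0\le N/2$ has a simple first-order description. For each rank $k$, add the time needed to create the $r_k$ copies that faster peers cannot supply to the duration of one transmission by peer $k$, and take the worst $k$. The error is at most of square-root order. At full load, an error of that order can arise from the drift between nearly identical peers, and it is NP-hard to predict.

Our schedules are centralized, and Theorem~\ref{thm:hard} uses both the absence of spare bandwidth and the fact that transmissions cannot be interrupted. We leave open whether a distributed protocol can approach $\Lambda$, and what the corresponding formula is for streams in the $(\infty/1)$ model.

\begin{thebibliography}{99}

\bibitem{bianchi} G.~Bianchi, N.~Blefari Melazzi, L.~Bracciale, F.~Lo Piccolo, and S.~Salsano. Fundamental delay bounds in peer-to-peer chunk-based real-time streaming systems. arXiv:0902.1394, 2009.

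\bibitem{bojja} S.~Bojja Venkatakrishnan and P.~Viswanath. Deterministic near-optimal P2P streaming. arXiv:1407.1931, 2014.

\bibitem{bonald} T.~Bonald, L.~Massouli\'e, F.~Mathieu, D.~Perino, and A.~Twigg. Epidemic live streaming: optimal performance trade-offs. In \emph{ACM SIGMETRICS}, 2008.

\bibitem{dasilva} A.~P. Couto da Silva, E.~Leonardi, M.~Mellia, and M.~Meo. Exploiting heterogeneity in P2P video streaming. \emph{IEEE Transactions on Computers}, 60(5):667--679, 2011.

\bibitem{eisenbrand} F.~Eisenbrand and T.~Rothvo{\ss}. EDF-schedulability of synchronous periodic task systems is coNP-hard. In \emph{SODA}, 2010.

\bibitem{ert} P.~Erd\H{o}s, A.~L. Rubin, and H.~Taylor. Choosability in graphs. \emph{Congressus Numerantium}, 26:125--157, 1980.

\bibitem{feige} U.~Feige. A threshold of $\ln n$ for approximating set cover. \emph{Journal of the ACM}, 45(4):634--652, 1998.

\bibitem{goetzmann} K.-S. Goetzmann, T.~Harks, and M.~Klimm. Broadcasting a file in a communication network. \emph{Journal of Scheduling}, 2020. doi:10.1007/s10951-020-00643-w.

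\bibitem{hall} M.~Hall. Distinct representatives of subsets. \emph{Bulletin of the AMS}, 54:922--926, 1948.

\bibitem{haviv} I.~Haviv and O.~Regev. Hardness of the covering radius problem on lattices. In \emph{IEEE Conference on Computational Complexity}, 2006.

\bibitem{khuller} S.~Khuller and Y.-A. Kim. Broadcasting in heterogeneous networks. \emph{Algorithmica}, 48:1--21, 2007.

\bibitem{kumar} R.~Kumar, Y.~Liu, and K.~Ross. Stochastic fluid theory for P2P streaming systems. In \emph{IEEE INFOCOM}, 2007.

\bibitem{liu08} S.~Liu, R.~Zhang-Shen, W.~Jiang, J.~Rexford, and M.~Chiang. Performance bounds for peer-assisted live streaming. In \emph{ACM SIGMETRICS}, 2008.

\bibitem{liu07} Y.~Liu. On the minimum delay peer-to-peer video streaming: how realtime can it be? In \emph{ACM Multimedia}, 2007.

\bibitem{luo} J.~Luo. Practical algorithm for minimum delay peer-to-peer media streaming. In \emph{IEEE ICME}, 2010.

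\bibitem{mathieu} F.~Mathieu. Heterogeneity in distributed live streaming: blessing or curse? arXiv:0909.1792, 2009.

\bibitem{mathieuperino} F.~Mathieu and D.~Perino. On resource aware algorithms in epidemic live streaming. arXiv:0909.1789, 2009.

\bibitem{mundinger} J.~Mundinger, R.~Weber, and G.~Weiss. Optimal scheduling of peer-to-peer file dissemination. \emph{Journal of Scheduling}, 11:105--120, 2008.

\end{thebibliography}

\end{document}
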